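# The exact cost of outliers in covariance matrix shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinking the eigenvalues of a robust scatter estimator toward their mean is usually tuned by a mean squared error (MSE) formula derived for uncontaminated data. We determine the smallest worst-case MSE that any estimator of the shape matrix can attain when an adversary inspects an elliptical sample and replaces a fraction ε of it. The leading constant is exact for every ε < 1/2, provided that the effective rank lies between √n (up to logarithms) and n. It depends only on ε and on the usual oracle shrinkage parameter β₀. If β₀ ≤ ε, no estimator improves on the identity matrix. If β₀ → 1, outliers multiply the MSE by (1+√ε)/(1−√ε) up to ε = 1/4, and by 2(1−ε)/(1−2ε) beyond. For ε ≤ 0.16, under one further spectral condition, the optimum is attained in polynomial time by eigenvalue shrinkage with an explicit new parameter.

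**Index Terms.** Shrinkage, shape matrix, adversarial outliers, minimax MSE, elliptically symmetric distributions.

## I. Introduction

Let $x_1,\dots,x_n\in\mathbb R^p$ be drawn from a centered elliptical distribution with shape matrix $V$, normalized by $\operatorname{tr}V=p$. An estimate $\hat V$ can often be improved by moving its eigenvalues toward their mean [2]:
$$\hat V_\beta=\beta\hat V+(1-\beta)\mathbf I .$$
Ollila, Palomar and Pascal [1] take $\hat V$ to be an M-estimator [3], [4] and tune $\beta$ through the sphericity $\gamma=\operatorname{tr}(V^2)/p$. For Tyler's weight, with $n$ and the effective rank $p/\gamma$ large, their formulas reduce to
$$\beta_0=\frac{n(\gamma-1)}{n(\gamma-1)+p},\qquad \mathrm{MSE}\approx\beta_0\,\frac{p^2}{n}.\tag{1}$$

The aim of [1] is optimal shrinkage under both heavy tails and outliers. Formula (1) covers heavy tails only, and M-estimators can break down at an outlier fraction of about $1/p$ [5]. We ask what replaces (1) when a fixed fraction of the sample is corrupted. We answer with matching upper and lower bounds over all estimators.

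Earlier work on this contamination model determines errors up to constant or logarithmic factors. Operator norm rates appear in [6], [7], polynomial-time Frobenius guarantees for $n\gtrsim p^2$ in [8], [9], and near-minimax Frobenius rates over star-shaped classes, for $\varepsilon<1/32$, in [10]. Such bounds cannot identify a shrinkage parameter, whose effect is itself a constant factor. For Gaussian means, [11] gives the rate up to the breakdown point, and [12] approximates the posterior mean with an excess error that vanishes with $\varepsilon$. We know of no earlier exact constant for covariance estimation with a fixed fraction of adversarial outliers.

Several ingredients are borrowed. The lower bound follows Pinsker's strategy [13] with the inverse Wishart prior, whose link to linear shrinkage is classical [14]. Outliers correlated with the sampling error, and Gram matrix filters, appear in robust testing [15]. The eigenvector inequality behind our algorithm is in the spirit of [16], the proof of Lemma 1 follows [17], and the level sets in Lemma 2 form a principal partition [18]. The new elements are the sharp inequality of Lemma 2 and the contamination that attains it.

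The paper is organized as follows. Section II states the main theorem. Section III describes the optimal estimator and the least favorable outliers. Section IV treats special cases and computation, and Section V concludes. The longer proofs are in the Appendix.

## II. Shrinkage under contamination

We write $\|\cdot\|$ for the spectral or Euclidean norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The relation $a\ll b$ means $a/b\to0$.

The clean observations are $\varrho_iV^{1/2}g_i$, where the $g_i\sim\mathcal N(0,\mathbf I)$ are independent and the $\varrho_i>0$ are arbitrary random variables. This includes every centered elliptical distribution without an atom at zero. An adversary who knows the distribution and the sample replaces at most $k=\lfloor\varepsilon n\rfloor$ observations by arbitrary vectors. The shape belongs to
$$\mathcal V(\gamma)=\Big\{V\succeq0:\ \operatorname{tr}V=p,\ \ \frac{\operatorname{tr}(V^2)}p\le\gamma,\ \ \|V\|\le\frac{p}{\sqrt n\log^3n}\Big\}.$$
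The last condition keeps the bias of order $\varepsilon\|V\|$ caused by outliers [6] below the sampling error $p/\sqrt n$. Define
$$\mathrm{MSE}_\gamma(\hat V)=\sup\mathbb E\|\hat V-V\|_F^2,$$
where the supremum runs over $V\in\mathcal V(\gamma)$, all radii and all adversaries.

To state the answer, put $m=n-k$ and $d=n-2k$. For $n_0\ge0$ and $0\le t\le k$, let
$$M=m+n_0,\qquad a(t)=d+2t,\qquad \lambda(t)=\frac{\sqrt t}{\sqrt{M+t}-\sqrt t},$$
$$F(t)=\frac{(1+\lambda(t))^2}{a(t)+n_0}-\frac{\lambda(t)^2}{a(t)},\qquad R(n,k,n_0)=\max_{0\le t\le k}F(t).\tag{2}$$
The function $R$ is homogeneous of degree $-1$. Set
$$\Psi(\varepsilon,\beta_0)=R\Big(1,\varepsilon,\frac{1-\beta_0}{\beta_0}\Big),\qquad\Psi(\varepsilon,0)=0 .$$

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. Let $n\to\infty$, with $p$ and $\gamma$ depending on $n$, and define $\beta_0$ by (1).*

*(a) There is an estimator, depending only on the data and $k$, such that*
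$$\mathrm{MSE}_\gamma(\hat V)\le\big(\Psi(\varepsilon,\beta_0)+o(1)\big)\,p^2/n .$$

*(b) If $\sqrt n\log^3n\ll p/\gamma\ll n$, then*
$$\inf_{\hat V}\mathrm{MSE}_\gamma(\hat V)=\big(\Psi(\varepsilon,\beta_0)+o(1)\big)\,p^2/n .$$
*The lower bound holds even when the clean data are Gaussian.*

*Proof.* See Appendices C and E. ∎

Every limit of $\beta_0$ in $[0,1]$ occurs in (b). Limits in $(0,1)$ correspond to $\gamma-1$ of order $p/n$. The case $p>n$ is included when $\gamma$ grows.

Formula (2) is itself the value of a shrinkage problem. For $n_0>0$,
$$F(t)=\min_{\beta\in\mathbb R}\Big\{\frac{(1-\beta)^2}{n_0}+\frac{\beta^2+2\beta\lambda(t)}{a(t)}\Big\},\qquad\text{attained at }\ \beta(t)=\frac{a(t)-n_0\lambda(t)}{a(t)+n_0}.\tag{3}$$
Thus $F(t)\le1/n_0$, with equality exactly when $\beta(t)=0$. It follows that $\Psi$ is continuous on $[0,1/2)\times[0,1]$. We also use that $\lambda$ is concave and that
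$$F'(t)=\frac{2\beta(t)}{a(t)}\big(\lambda'(t)-\omega(t)\big),\qquad\omega(t)=\frac{\beta(t)+2\lambda(t)}{a(t)}.\tag{4}$$

## III. Attaining the minimax MSE

### A. Geometry of the spatial signs

Let $u_i=x_i/\|x_i\|$, with an arbitrary unit vector if $x_i=0$. Put
$$y_i=u_iu_i^\top-\mathbf I/p,\qquad\theta=(V-\mathbf I)/p,\qquad\delta=1/\log n .$$
Then $\|\theta\|_F^2\le(\gamma-1)/p$. The clean residuals $z_i=y_i-\theta$ are almost orthonormal and almost orthogonal to $\theta$.

**Lemma 1.** *Let $V\in\mathcal V(\gamma)$ and $\sigma=\|V\|/p$. For $n$ larger than an absolute constant, with probability at least $1-n^{-2}$, the clean sample satisfies*
$$\big\|[\langle z_i,z_j\rangle]_{i,j}-\mathbf I\big\|\le\delta,\qquad\Big(\sum_i\langle z_i,\theta\rangle^2\Big)^{1/2}\le\sigma\sqrt n\log^2n\,\|\theta\|_F\le\delta\|\theta\|_F .$$

*Proof.* See Appendix A. ∎

### B. The minimax estimator

Let $V'\succeq0$ have trace $p$. Call $\theta'=(V'-\mathbf I)/p$ *plausible* if there is a set $G'$ of $m$ indices, its *witness*, on which $z_i'=y_i-\theta'$ satisfies
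$$\big\|[\langle z'_i,z'_j\rangle]_{i,j\in G'}-\mathbf I\big\|\le\delta,\qquad\sum_{i\in G'}\langle z'_i,\theta'\rangle^2\le\delta^2\|\theta'\|_F^2 .$$
The estimator of Theorem 1(a) is $\hat V=\mathbf I+p\hat\theta$, where $\hat\theta$ is the center of the smallest Frobenius ball containing all plausible matrices. If there are none, $\hat\theta=0$.

Different witnesses can disagree about which observations are clean. The next lemma gives one weighted average that is close to all of them. For a symmetric relation $\sim$ on $\{1,\dots,n\}$, a *clique* is a set $J$ with $i\sim j$ for all $i,j\in J$, including $i=j$.

**Lemma 2.** *Let $1\le k<n/2$ and $n_0>0$, and suppose that $\sim$ has a clique of size $m$. There is a vector $v\ge0$, supported on a clique, with the following property. Let $G$ be any clique of size $m$, and let $\alpha\in\mathbb R^n$ vanish on $G$. Suppose that*
$$Q_\alpha(f_0,f)=\frac{f_0^2}{n_0}+\sum_{i=1}^nf_i^2+2\Big(f_0+\sum_{i=1}^nf_i\Big)\sum_{i=1}^nf_i\alpha_i\ \ge0$$
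*for every $f_0\in\mathbb R$ and every $f$ supported on a clique. Then*
$$Q_\alpha\Big(1-\sum_iv_i,\ v\Big)\le R(n,k,n_0).$$

*Proof.* See Appendix B. ∎

### C. The least favorable outliers

Let $\Pi_h$ be the law of $h(ZZ^\top)^{-1}$, where $Z$ is a $p\times(h+p+1)$ standard Gaussian matrix. This inverse Wishart law has mean $\mathbf I$. Let $P_{h,l}$ be the law of $l$ vectors drawn independently from $\mathcal N(0,\Omega)$, with a common $\Omega\sim\Pi_h$. Write $\bar S$ for their sample covariance matrix.

**Lemma 3.** *Suppose that $p\to\infty$, $p\ll h$ and $p\ll l$.*

*(i) The laws $\Pi_h$ and $P_{h,l}$ can be coupled so that*
$$\mathbb E\big\|\Omega-\mathbf I+\sqrt{l/(h+l)}\,(\bar S-\mathbf I)\big\|_F^2=o(p^2/h).$$

*(ii) Two samples with law $P_{h,l}$ can be coupled so that*
$$\mathbb E\|\bar S+\bar S'-2\mathbf I\|_F^2=o(p^2/h+p^2/l).$$

*Proof.* See Appendix D. ∎

The adversary uses (i) to make $t$ outliers that look like further clean observations but point away from the true matrix. It uses (ii) to make the other $k-t$ outliers a mirror image of a block of clean observations. The resulting Bayes risk is asymptotically $p^2F(t)$, which explains the maximum in (2).

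## IV. Important special cases

### A. Moderate contamination

**Corollary 1.** *If $\beta_0\le\varepsilon$, then $\Psi=\beta_0/(1-\beta_0)$, which is attained by the constant estimator $\mathbf I$. If $\beta_0>\varepsilon$, then*
$$\Psi(\varepsilon,\beta_0)\ge\frac{(1-\varepsilon)\,\beta_0}{(1-\sqrt{\varepsilon\beta_0})^2},\tag{5}$$
*with equality if and only if $\sqrt{\varepsilon\beta_0}\le1-2\varepsilon$. In particular, equality holds whenever $\varepsilon\le1/4$.*

*Proof.* Take $n=1$, $k=\varepsilon$ and $s=\sqrt{\varepsilon\beta_0}$. Then $\lambda(k)=s/(1-s)$, $\beta(k)=(\beta_0-s)/(1-s)$, and $F(k)$ is the right side of (5). If $0<\beta_0\le\varepsilon$, then $\beta(k)\le0<\beta(0)$. So $\beta(t)$ vanishes somewhere and $R=1/n_0$.

Now let $\beta_0>\varepsilon$. We have
$$\lambda'(k)=\frac{\beta_0(1+s)}{2s(1-s)},\qquad\omega(k)=\frac{\beta_0+s}{1-s},$$
so $\lambda'(k)\ge\omega(k)$ exactly when $s\le1-2\varepsilon$. In that case concavity gives $\beta(k)+2\lambda(t)\le\omega(k)a(t)$ for all $t\le k$. Inserting $\beta(k)$ in (3) yields $F(t)\le F(k)$. Otherwise $F'(k)<0$ by (4). For $\beta_0=1$, use (3) with $\beta=1$ and without its first term. ∎

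For $\varepsilon\le1/4$, the shrinkage parameter that replaces (1) is therefore
$$\beta_\varepsilon=\frac{(\beta_0-\sqrt{\varepsilon\beta_0})_+}{1-\sqrt{\varepsilon\beta_0}}.\tag{6}$$
For example, with $\beta_0=0.5$ and $\varepsilon=0.1$, the parameter drops to $0.356$ and the normalized MSE rises from $0.5$ to $0.747$.

### B. Fixed sphericity

If $\gamma>1$ is fixed in Theorem 1(b), then $\beta_0\to1$.

**Corollary 2.**
$$\Psi(\varepsilon,1)=\begin{cases}\dfrac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon},&\varepsilon\le1/4,\\[3mm]\dfrac{2(1-\varepsilon)}{1-2\varepsilon},&1/4\le\varepsilon<1/2.\end{cases}$$

*Proof.* With $s^2=t/(1-\varepsilon+t)\in[0,\varepsilon]$, we have $F=(1+s)^2/(1-2\varepsilon+s^2)$. This is largest at $s=\min(\sqrt\varepsilon,1-2\varepsilon)$. ∎

Thus 1% of outliers raises the minimax MSE by 22%, and 25% triples it.

### C. Computing the shrinkage estimator

The estimator of Section III-B searches over subsets. The following procedure needs only polynomially many eigenvector computations.

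> **Algorithm 1: Filtered shrinkage estimator**
>
> *Subroutine* $\mathrm{Filter}(g,\rho)$. Set $K(g)=[(u_i^\top u_j)^2-g]_{i,j}-\mathbf I$ and $w=\mathbf 1$. While $H=\operatorname{diag}(w)^{1/2}K(g)\operatorname{diag}(w)^{1/2}$ has norm above $\rho$, take a unit eigenvector $e$ for an eigenvalue of largest modulus. Replace $w_i$ by $w_i-\eta e_i^2$, with the largest $\eta$ that keeps $w\ge0$.
>
> 1. Among the multiples of $\delta/n$ in $[0,1]$, choose $\hat g$ so that $\mathrm{Filter}(\hat g,\delta^{1/2})$ leaves the largest total weight.
> 2. Compute $\hat\beta$ from (1) and (6) with $\hat\gamma=\max(1,p\hat g)$.
> 3. Let $w=\mathrm{Filter}(\hat g,\delta^{1/4})$ and output
> $$\hat V=\hat\beta\,p\,\frac{\sum_iw_iu_iu_i^\top}{\sum_iw_i}+(1-\hat\beta)\mathbf I\qquad(\hat V=\mathbf I\text{ if }w=0).$$

Each pass sets a new weight to zero, so the subroutine stops within $n$ passes.

**Theorem 2.** *Let $0<\varepsilon\le0.16$. Suppose that $V\in\mathcal V(\gamma)$ has sphericity $\gamma$ and that $\|V\|\,\|V-\mathbf I\|_F\le p^2/(n\log^3n)$. Uniformly over such $V$, all radii and all adversaries, Algorithm 1 satisfies*
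$$\mathbb E\|\hat V-V\|_F^2\le\big(\Psi(\varepsilon,\beta_0)+o(1)\big)\,p^2/n .$$

*Proof.* See Appendix F. ∎

For bounded $\|V\|$, the extra condition holds when $n\log^3n\ll p^{3/2}$.

## V. Conclusions and perspectives

The minimax MSE of shape estimation under adversarial outliers has been determined, with its exact constant, up to the breakdown point. It is a function of $\varepsilon$ and the oracle parameter of [1], and for moderate contamination it leads to the new tuning rule (6).

Two questions are not settled here. When the effective rank is proportional to $n$, the upper bounds hold, but we have no matching lower bound. For $\varepsilon>0.16$, we have not shown that the optimum is attainable in polynomial time. The results are asymptotic, and the thresholds in Algorithm 1 were chosen for the proof and not tuned for finite samples.

## Appendix

### A. Proof of Lemma 1

Let $\Gamma=V/p$, so that $\|\Gamma\|_F^2\le\sigma$. For a fixed symmetric matrix $A$,
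$$\langle z_i,A\rangle=\frac{g_i^\top\tilde Ag_i}{g_i^\top\Gamma g_i},\qquad\tilde A=\Gamma^{1/2}A\Gamma^{1/2}-\operatorname{tr}(\Gamma A)\,\Gamma .$$
Here $\operatorname{tr}\tilde A=0$ and $\|\tilde A\|_F\le2\sigma\|A\|_F$. The denominator is below $1/2$ with probability at most $e^{-1/(16\sigma)}$, and $|\langle z_i,A\rangle|\le2\|A\|_F$ always. The moment bound for Gaussian quadratic forms therefore gives
$$\|\langle z_i,A\rangle\|_{L^q}\le Cq\sigma\|A\|_F,\qquad q\ge2.\tag{7}$$

The diagonal entries of the Gram matrix are within $2\sigma$ of 1. Let $E$ be its off-diagonal part. Averaging over subsets $T$ shows that
$$\|E\|_{L^{2q}}\le4\max_T\|E_{T,T^c}\|_{L^{2q}},$$
where the $L^{2q}$ norms are those of spectral norms.

We use [19, Theorem A.1]. For independent positive semidefinite $n\times n$ matrices $W_j$, with $n\ge3$ and $q\ge2\log n$, it states that
$$\Big(\mathbb E\big\|\textstyle\sum W_j\big\|^q\Big)^{1/(2q)}\le\big\|\sum\mathbb EW_j\big\|^{1/2}+2\sqrt{eq}\,\big(\mathbb E\max_j\|W_j\|^q\big)^{1/(2q)}.$$
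Take $q=\lceil2\log n\rceil$ and condition on $(z_i)_{i\in T}$. The columns $\xi_j$ of $E_{T,T^c}$ are then independent. By (7),
$$\|\mathbb E\,\xi_j\xi_j^\top\|\le C\sigma^2(2+\|E_{T,T}\|),\qquad\|\xi_j\|_{L^{2q}}\le Cq\sigma\sqrt n .$$
Applying the inequality to $W_j=\xi_j\xi_j^\top$ gives
$$\|E\|_{L^{2q}}\le C\sigma\sqrt n\big[(2+\|E\|_{L^{2q}})^{1/2}+q^{3/2}\big].$$
Since $\sigma\sqrt n\le\log^{-3}n$, we obtain $\|E\|_{L^{2q}}\le C\log^{-3/2}n$. Also by (7), $(\sum_i\langle z_i,\theta\rangle^2)^{1/2}$ has $L^{2q}$ norm at most $Cq\sigma\sqrt n\|\theta\|_F$. Markov's inequality proves both claims. ∎

### B. Proof of Lemma 2

If $R=1/n_0$, take $v=0$. Otherwise $\beta(t)$ never vanishes, so it is positive on $[0,k]$.

*Step 1: a line above $\lambda$.* Let $t_*$ maximize $F$, and write $\beta=\beta(t_*)$ and $\omega=\omega(t_*)$. By (4) and $\lambda'(0+)=\infty$, we have $t_*>0$ and $\lambda'(t_*)\ge\omega$, with equality if $t_*<k$. With $s=\sqrt{t_*/(M+t_*)}$, the tangent to $\lambda$ at $t_*$ therefore satisfies
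$$\frac s2+\frac{(1+s)^2}{2sM}\,t\ \le\ \Lambda(t):=\frac{\omega a(t)-\beta}2,\qquad0\le t\le k.\tag{8}$$
Indeed, both lines pass through $(t_*,\lambda(t_*))$, and $\Lambda$ has slope $\omega$.

The minimizer in (3) obeys $(1-\beta)/n_0=(\beta+\lambda(t_*))/a(t_*)$. Together with (8) at $t=0$, this gives
$$1-\beta\le\omega n_0\le2(1-\beta),\qquad\omega d>\beta,\qquad R=\frac{(1-\beta)^2}{n_0}+\omega\beta.\tag{9}$$
Hence
$$\lambda'(t_*)\big(a(t_*)+n_0\big)\ge1+2\lambda(t_*)=1+s+2\lambda'(t_*)t_* .$$
This says that $\lambda'(t_*)(M-k)\ge1+s$, or equivalently
$$s\le\frac{M-k}{M+k}.\tag{10}$$

*Step 2: scores.* Let $q$ maximize $\sum_i\log q_i$ over
$$\{q\in(0,1]^n:\ q_i+q_j\le1\text{ whenever }i\not\sim j\}.$$
Put $c_i=(2-1/q_i)_+\in[0,1]$ and $a_0=\sum_ic_i=d+2t_0$, which defines $t_0$. The support $\{q_i>1/2\}$ of $c$ is a clique.

For any clique $J$, moving $q$ toward the indicator of $J$ is feasible, so $\sum_J1/q_i\le n$. Thus $2|J|-n\le a_0$, that is,
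$$|J|\le m+t_0.\tag{11}$$
In particular $t_0\ge0$. Applying (11) to the support of $c$ gives $\sum_{c_i>0}(1-c_i)\le k-t_0$.

Let $G$ be a clique of size $m$. For a level $\ell>1/2$, define
$$U=\{i\notin G:q_i\ge\ell\},\quad E=\{i\in G:q_i\le1-\ell\},\quad B=\sum_Uc_i,\quad x=\sum_U(1-c_i).$$
The set $U\cup(G\setminus E)$ is a clique.

Increase $q_i$ by $\eta q_i$ on $E$, and decrease it by $\eta(1-q_i)$ on $U$. If a constraint $q_i+q_j\le1$ is tight and $i\in E$, then $j\in U$ and the two changes cancel. The move is therefore feasible for small $\eta>0$, and optimality gives $|E|\le x$. So the clique above has at least $m+B$ elements. With (11), we conclude that
$$|E|\le x\le k-t_0,\qquad B\le t_0,\qquad B+x\le k.\tag{12}$$

*Step 3: weights.* For $r\ge\omega/2$, put $h=2r-\omega$ and let $v_i$ be the smaller root of
$$v_i(2r-v_i)=\omega hc_i.\tag{13}$$
The root is real, increases with $c_i$, and satisfies $0\le v_i\le h$. Hence $2r-v_i\ge\omega$ and $v_i\le hc_i$.

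Choose $r>\omega/2$ such that
$$2rn_0+\sum_iv_i=2-\beta.\tag{14}$$
This is possible because the left side is continuous, unbounded, and below $2-\beta$ at $r=\omega/2$. The vector $v$ does not depend on $G$ or $\alpha$.

Let
$$r_0=\frac{1+\Lambda(t_0)}{a_0+n_0}=\frac{2-\beta+\omega a_0}{2(a_0+n_0)}.$$
Then $r_0\le r$, by (14) and $\sum v_i\le ha_0$. Also $r_0\le\omega$, by (9). At any level, (12) gives $b:=M+B-x\ge a_0+n_0-(t_0-B)$. Consequently
$$rb\ge1+\Lambda(t_0)-\omega(t_0-B)=1+\Lambda(B).\tag{15}$$

*Step 4: the contribution of the outliers.* Put $\xi_i=\alpha_i-2r+v_i$. We claim that
$$\sum_{i\notin G}v_i\xi_i\le h\Lambda(0).\tag{16}$$
Suppose not. Choose the level that maximizes $\sum_Uv_i\xi_i$. This maximum exceeds $h\Lambda(0)>0$, and every higher level gives a sum that is no larger. By summation by parts,
$$\sum_U\psi_iv_i\xi_i\ge\Big(\min_U\psi_i\Big)\sum_Uv_i\xi_i$$
whenever $\psi_i$ is a nonincreasing function of $q_i$.

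Both $\psi_i=c_i/v_i=(2r-v_i)/(\omega h)$ and $\psi_i=1/v_i$ qualify, and both are at least $1/h$. Thus $\sum_Uc_i\xi_i>\Lambda(0)$ and $\sum_U\xi_i>\Lambda(0)$. Using $2r-v_i\ge\omega$ in the first and $v_i\le hc_i$ in the second, we obtain
$$\sum_Uc_i\alpha_i>\Lambda(B),\qquad\sum_U\alpha_i>\Lambda(B)+2rx.\tag{17}$$

Define
$$\tau=s+\frac{(1+s)B}M,\qquad D=M\tau-B=s(M+B),\qquad\chi=\frac{2x\tau}b .$$
By (10), $\tau\le(M-k+2B)/(M+k)$. Since $B+x\le k$,
$$\tau+\chi=\tau\,\frac{M+B+x}{M+B-x}\le1 .$$
On $U$, set $f_i=(1-\chi)c_i+\tau(1-c_i)=\tau+(1-\chi-\tau)c_i$. Then (17) and (15) give
$$\sum_Uf_i\alpha_i>(1-\chi)\Lambda(B)+\chi rb\ge\Lambda(B)+\chi.\tag{18}$$

Direct calculation shows that $D+\sum_Uf_i=(M-x)(\tau+\chi)$. Distribute the negative of this amount over $G\setminus E$ and the index $0$, with one share for each element of $G\setminus E$ and $n_0$ shares for the index $0$. The resulting $f$ is supported on a clique, and $f_0+\sum f_i=-D$.

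We use $Q_\alpha\ge0$, the bound $|E|\le x$, and convexity of the square to get
$$2D\sum_Uf_i\alpha_i\le(1-\chi)^2B+\tau^2x+(M-x)(\tau+\chi)^2=B+M\tau^2+2\chi D .$$
Finally, by (8),
$$\frac{B+M\tau^2}{2D}=\frac s2+\frac{(1+s)^2}{2sM}B\le\Lambda(B).$$
This contradicts (18), so (16) holds.

*Step 5: conclusion.* By (13), (16), and (12) at the lowest level,
$$2\sum_iv_i\alpha_i\le2h\Lambda(t_0)=h(\omega a_0-\beta).$$
Write $\bar v=\sum v_i$. Summing (13) gives $\sum v_i^2=2r\bar v-\omega ha_0$. Therefore, by (14) and (9),
$$Q_\alpha(1-\bar v,v)\le\frac{(1-\bar v)^2}{n_0}+2r(\bar v-\beta)+\omega\beta=\frac{(1-\beta)^2}{n_0}+\omega\beta=R.\qquad∎$$

### C. Proof of Theorem 1(a)

The loss is at most $2p^2$, so we may work on the event of Lemma 1. The true parameter is then plausible. It suffices to bound the radius $\rho$ of the smallest ball containing the compact set of plausible matrices.

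Fix $\eta>0$ and an integer $T\ge2$. Constants may depend on $\varepsilon$, $\eta$ and $T$.

*Comparison of witnesses.* Put $y_0=0$. For plausible $\theta'$ and $\theta''$, polarization gives
$$\langle z_i'',z_j''\rangle-\langle z_i',z_j'\rangle=e_i+e_j,\qquad e_i=\tfrac12\big(\|z_i''\|_F^2-\|z_i'\|_F^2\big),\qquad0\le i,j\le n.\tag{19}$$
Their witnesses meet in a set $J$ with $|J|\ge d$. On $J$, the matrix $[e_i+e_j]$ has norm at least $\sqrt{|J|}\,\|e_J\|$ and at most $2\delta$. This, followed by (19) with $j=0$, yields
$$\|e_J\|\le\frac{2\delta}{\sqrt d},\qquad|e_0|\le\frac{C\delta}{\sqrt n}\big(\|\theta'\|_F+\|\theta''\|_F+n^{-1/2}\big).\tag{20}$$
In particular, the norms of plausible matrices differ by at most $C\sqrt{\delta/n}$. For large $n$, they are all at most
$$n_0^{-1/2}:=\sqrt{(\gamma-1)/p}+\eta/\sqrt n .$$

*Reduction to $T$ witnesses.* The center of the smallest ball is a convex combination of plausible matrices on its boundary. Draw $T$ of these independently with the corresponding probabilities. Their expected empirical variance is $(1-1/T)\rho^2$. So there are $T$ plausible matrices that fit in no ball of smaller squared radius than this.

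Fix these matrices and their witnesses. Declare $i\sim j$ when one of the witnesses contains both indices, and take $v$ from Lemma 2.

Let $(\theta,G)$ be one of the $T$ pairs, and let $z_i=y_i-\theta$. For each pair $(\theta',G')$, put $\alpha_i'=\frac12(\|z_i\|_F^2-\|z_i'\|_F^2)$. List the pairs with $(\theta,G)$ first. Define $\alpha_i=\alpha_i'$ using the first witness that contains $i$, and $\alpha_i=0$ if there is none. Then $\alpha$ vanishes on $G$.

By (20), $\|(\alpha-\alpha')_{G'}\|\le C\delta/\sqrt n$ and $|\alpha_0'|\le C\delta/\sqrt{nn_0}$. It follows from (19) that
$$K_{ij}=\langle z_i,z_j\rangle-1_{\{i=j\}}-\alpha_i-\alpha_j,\qquad\kappa_i=\langle z_0,z_i\rangle-\alpha_i$$
satisfy $\|K_{G',G'}\|\le C\delta$ and $\|\kappa_{G'}\|\le C\delta/\sqrt{n_0}$ on each witness.

The witnesses divide the indices into at most $2^T$ cells. Any two cells that meet the same clique lie in a common witness. The same bounds therefore hold on every clique, with a larger constant. For $f$ supported on a clique, expanding the square gives
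$$0\le\Big\|f_0z_0+\sum_{i=1}^nf_iz_i\Big\|_F^2\le(1+C\delta)\,Q_{\alpha/(1+C\delta)}(f_0,f).$$

Lemma 2 now applies. With $f=v$ and $f_0=1-\sum v_i$, it shows that $\|\sum v_iy_i-\theta\|_F^2\le(1+C\delta)R(n,k,n_0)$. The same $v$ serves all $T$ matrices, so
$$n\rho^2\le\frac{1+C\delta}{1-1/T}\ \Psi\Big(\frac kn,\frac n{n+n_0}\Big).$$
The last argument is within $\eta$ of $\beta_0$. Let $n\to\infty$, then $T\to\infty$ and $\eta\to0$. ∎

### D. Proof of Lemma 3

Let $W$ be a Gaussian orthogonal ensemble matrix with limiting spectrum $[-2,2]$. Call a random matrix $H$ *nearly Gaussian* if some coupling gives $\mathbb E\|H-W\|_F^2=o(p)$.

Let $S_l$ be the sample covariance matrix of $l$ standard Gaussian vectors. For $p\to\infty$ and $p\ll l$, the spectral distribution of $\sqrt{l/p}\,(S_l-\mathbf I)$ converges to the semicircle law [20]. Its spectral norm has bounded moments of each fixed order [17]. Both this matrix and $W$ are orthogonally invariant. Giving them the same Haar eigenvectors and ordering their eigenvalues shows that the former is nearly Gaussian.

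The standard small-ball bound for the least singular value of a Gaussian matrix gives $\mathbb E\|\Omega\|^q\le C_q$ for $\Omega\sim\Pi_h$, $h\ge p$, fixed $q$ and large $p$. Expanding the inverse therefore gives
$$\Omega-\mathbf I=-(S_{h+p+1}-\mathbf I)+O(p/h),$$
with the remainder measured by moments of the spectral norm. Hence $\sqrt{h/p}\,(\Omega-\mathbf I)$ is nearly Gaussian.

Under $P_{h,l}$, we can write
$$\bar S-\mathbf I=\Omega^{1/2}S_l\Omega^{1/2}-\mathbf I=(\Omega-\mathbf I)+(S_l-\mathbf I)+O(p/\sqrt{hl}),$$
where the two main terms are independent. So $(p/h+p/l)^{-1/2}(\bar S-\mathbf I)$ is nearly Gaussian too.

In each of (i) and (ii), couple one normalized matrix to $W$ and the other to $-W$. Then draw the sample vectors from their conditional law given their sample covariance matrix. ∎

### E. Proof of Theorem 1(b)

Pass to a subsequence on which $\beta_0$ converges. A zero limit needs no proof.

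If $\gamma>2$, then $\beta_0\to1$. Restrict to shapes supported on the first $p'=\lceil2p/\gamma\rceil$ coordinates, with sphericity at most 2 in that dimension. They have sphericity at most $\gamma$ in dimension $p$. The spectral condition and the normalized loss depend only on $V/p$, and the new problem also has $\beta_0\to1$. We may thus assume that $\gamma\le2$ and $\sqrt n\log^3n\ll p\ll n$.

*The prior.* Fix $\eta>0$ and put $n_0=\lceil(1+\eta)p/(\gamma-1)\rceil$, so that $p\le n_0=O(n)$. Let $\Sigma\sim\Pi_{n_0}$ and $V=p\Sigma/\operatorname{tr}\Sigma$. The inverse Wishart moment formulas give
$$\mathbb E\|\Sigma-\mathbf I\|_F^2=\frac{n_0p(p+1)+2p}{(n_0+1)(n_0-2)},\qquad\operatorname{Var}(\operatorname{tr}\Sigma)=\frac{2p(p+n_0)}{(n_0+1)(n_0-2)}.\tag{21}$$
Since $\|V\|_F\le p$, we have $\mathbb E\|V-\Sigma\|_F^2\le\operatorname{Var}(\operatorname{tr}\Sigma)=o(p^2/n)$.

Except with probability $Ce^{-cp}$, the singular values of the Gaussian matrix defining $\Sigma$ lie between constant multiples of $\sqrt{n_0}$. On that set, $\Sigma$ has bounded spectral norm and is a $C/\sqrt{n_0}$-Lipschitz function in Frobenius norm. Apply Gaussian concentration to Lipschitz extensions of $\|\Sigma-\mathbf I\|_F$ and $\operatorname{tr}\Sigma$. By (21) and
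$$\frac{\operatorname{tr}(V^2)}p-1\le\frac{p\|\Sigma-\mathbf I\|_F^2}{(\operatorname{tr}\Sigma)^2},$$
we get $V\in\mathcal V(\gamma)$ except with probability $Ce^{-c_\eta p}=o(1/n)$.

Projection onto the set of shape matrices reduces the loss and bounds it by $2p^2$. It therefore suffices to bound the Bayes risk for $\Sigma$ from below.

For an index set $J$, write
$$S_J=\sum_{i\in J}x_ix_i^\top,\qquad\Sigma_J=\frac{n_0\mathbf I+S_J}{n_0+|J|}.$$
Conjugacy gives two facts about clean data, conditionally on $x_J$. First, $\Sigma_J^{-1/2}\Sigma\Sigma_J^{-1/2}$ has law $\Pi_{n_0+|J|}$. Second, $l$ further observations, multiplied by $\Sigma_J^{-1/2}$, have law $P_{n_0+|J|,l}$.

*The contamination.* Fix $\zeta\in(0,1]$. Put $t=\lfloor\zeta k\rfloor$, $j=k-t$, $a=a(t)$ and $\lambda=\lambda(t)$. Divide the indices into blocks $A$, $B_+$ and $B_-$, of sizes $a$, $j$ and $j$. Generate the data and the parameter in this order.

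1. Draw $x_A\sim P_{n_0,a}$.
2. If $j>0$, independently draw the pair in Lemma 3(ii) with $(h,l)=(n_0+a,j)$. Multiply by $\Sigma_A^{1/2}$ to obtain $x_{B_+}$ and $x_{B_-}$.
3. Independently choose a uniform $B\in\{B_+,B_-\}$ and a uniform $t$-subset $O\subset A$. Put $G=(A\cup B)\setminus O$, so that $|G|=m$.
4. Given these labels, $\Sigma_G^{-1/2}x_O$ has law $P_{M,t}$ and is independent of $x_G$. Draw $\Omega$ conditionally on it using Lemma 3(i), and set $\Sigma=\Sigma_G^{1/2}\Omega\Sigma_G^{1/2}$.

Given the labels, $x_G\sim P_{n_0,m}$, and $\Omega\sim\Pi_M$ is independent of $x_G$. Hence $\Sigma$ has the prescribed prior, and $x_G$ is an i.i.d. $\mathcal N(0,\Sigma)$ sample.

An adversary realizes this joint law by choosing the labels and drawing $x_{G^c}$ from its conditional law given the labels, $\Sigma$ and $x_G$. This replaces $k$ observations.

*The Bayes risk.* Jensen's inequality gives $\mathbb E\|\Sigma_J\|^2\le\mathbb E\|\Sigma\|^2\le C$. The coupling errors are independent of the matrices $\Sigma_A$ and $\Sigma_G$ that respectively multiply them.

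With $s=\sqrt{t/(M+t)}$, Lemma 3(i) thus shows that $\Sigma$ is within $o(p/\sqrt n)$, in root mean square Frobenius norm, of
$$\tilde\Sigma=(1+s)\Sigma_G-\frac stS_O=\frac{1+\lambda}{M+t}\,(n_0\mathbf I+S_A+S_B)-\frac\lambda tS_O .$$
The labels are independent of the observed data. The conditional variance of $\tilde\Sigma$ given the data is therefore
$$\Big(\frac{1+\lambda}{M+t}\Big)^2\frac{\|S_{B_+}-S_{B_-}\|_F^2}4+\lambda^2\Big(\frac1t-\frac1a\Big)\frac{\sum_{i\in A}\|x_ix_i^\top-S_A/a\|_F^2}{a-1}.\tag{22}$$

In the clean model, (21) gives
$$\mathbb E\|xx^\top-\Sigma\|_F^2=\mathbb E[(\operatorname{tr}\Sigma)^2+\operatorname{tr}\Sigma^2]\sim p^2,\qquad\mathbb E\|\Sigma-\Sigma_A\|_F^2\sim\frac{p^2}{a+n_0}.$$
So the last fraction in (22) has mean $(1+o(1))p^2$. By Lemma 3(ii),
$$\tfrac14\mathbb E\|S_{B_+}-S_{B_-}\|_F^2=(1+o(1))\,\mathbb E\|S_{B_+}-j\Sigma_A\|_F^2=(1+o(1))\,p^2\Big(j+\frac{j^2}{a+n_0}\Big).$$
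We have $M+t=a+n_0+j$ and $\lambda^2/t=(1+\lambda)^2/(M+t)$. The mean of (22) is thus $(1+o(1))p^2F(t)$.

Every estimator consequently has Bayes risk at least $p^2F(t)-o(p^2/n)$. Optimize over $\zeta$ and let $\eta\to0$. Together with (a), this proves (b). ∎

### F. Proof of Theorem 2

Again the loss is at most $2p^2$, and we work on the event of Lemma 1. Let $G$ consist of $m$ unchanged indices. Put $n_0=\|\theta\|_F^{-2}$, $z_0=-\theta$ and $\alpha_i=\langle z_0,z_i\rangle$. The matrix $K=K(\gamma/p)$ has entries
$$K_{ij}=\langle z_i,z_j\rangle-1_{\{i=j\}}-\alpha_i-\alpha_j .$$
Lemma 1 and the extra assumption give $\|\alpha_G\|\le\delta/\sqrt n$. Hence $\|K_{G,G}\|\le3\delta$.

*The filter.* Suppose that $\|K(g)_{G,G}\|=o(\rho)$. Restricting the eigenvector equation to $G$ yields
$$(\|H\|-\|H_{G,G}\|)\,\|e_G\|\le\|H\|\,\|e_{G^c}\| .$$
Each pass therefore removes at most $1+o(1)$ times as much weight from $G$ as from $G^c$. At termination, with $t=\sum_{G^c}w_i\le k$,
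$$W_G:=\sum_Gw_i\ge d+t-o(n).\tag{23}$$

In step 1, this applies to the grid point nearest to $\gamma/p$. The selected run thus retains total weight at least $d-o(n)$. At least $n-3k-o(n)\ge n/2$ of it lies on $G$. Testing the final matrix of that run on $(\sqrt{w_i})_{i\in G}$ shows that $n|\hat g-\gamma/p|\le C\delta^{1/2}$.

It follows that (23) holds in step 3, and that the final weights satisfy
$$\|\operatorname{diag}(w)^{1/2}K\operatorname{diag}(w)^{1/2}\|=o(1).$$
Also $1-\hat\beta=(1+o(1))(1-\beta_\varepsilon)$.

*The error.* For $f$ supported on $\{w_i>0\}$, expansion and $w_i\le1$ give
$$0\le\Big\|f_0z_0+\sum_{i=1}^nf_iz_i\Big\|_F^2\le\frac{f_0^2}{n_0}+(1+o(1))\sum_i\frac{f_i^2}{w_i}+2\Big(f_0+\sum_if_i\Big)\sum_if_i\alpha_i.\tag{24}$$
Take $f_i=w_i$ outside $G$, $f_i=-\tau w_i$ on $G$, and $f_0=-\tau n_0$. Here $\tau$ is the positive root of $(n_0+W_G)\tau^2=t(1+2\tau)$. By (23) and $|\sum_Gw_i\alpha_i|\le\delta$, this gives
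$$\sum_iw_i\alpha_i\le\tau+o(1)\le\mu(t)+o(1),\qquad\mu(t)=\frac{\sqrt t}{\sqrt{n_0+a(t)}-\sqrt t}.$$
The resulting bound is immediate if $t=0$ or $\theta=0$.

Now take $f_0=1-\hat\beta$ and $f_i=\hat\beta w_i/\sum_jw_j$ in (24). We obtain
$$\frac{\|\hat V-V\|_F^2}{p^2}\le\frac{(1-\beta_\varepsilon)^2}{n_0}+\frac{\beta_\varepsilon^2+2\beta_\varepsilon\mu(t)}{a(t)}+o(1/n).\tag{25}$$
If $\beta_0\le\varepsilon$, then $\beta_\varepsilon=0$, and Corollary 1 finishes the proof.

Otherwise, replace $k$ by $\varepsilon n$ at a cost of $o(1/n)$. The function $\mu$ is concave, because its inverse is the increasing convex function $t=(n_0+d)\varphi/(1-\varphi)$, with $\varphi=\mu^2/(1+2\mu)$. So the main term of (25) is largest at $t=k$, provided that $\mu'(k)\ge(\beta_\varepsilon+2\mu(k))/n$.

With $s=\sqrt{\varepsilon\beta_0}$, this condition reads
$$\frac{\beta_0(1-2s^2)}{2s(1-s)^2}\ge\frac{\beta_0+s}{1-s},\qquad\text{or equivalently}\qquad\frac{1-2s}{1-s}\ge2\varepsilon .$$
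It holds because $s\le0.4$ and $2\varepsilon\le0.32<1/3$. Finally, $\mu(k)=\lambda(k)$ and $\beta_\varepsilon=\beta(k)$, so (25) is at most $F(k)+o(1/n)$. ∎
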